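# Complete Verification Games for HyperLTL on Bounded-Degree Systems: A Tight Log-Star Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperproperties relate several executions of a system, and many of them alternate between universal and existential quantification over executions. Beutner and Finkbeiner verify such properties with a multiplayer game under partial information. Their game is sound for all of HyperLTL and complete for the $\exists^*\forall^*$ fragment. For general formulas, completeness has been obtained from prophecies that are computed from the system, at non-elementary cost. We show that the game can be made complete while knowing almost nothing about the system. For every fixed HyperLTL formula and every fixed bound on the out-degree, adding $O(\log^* N)$ symbols yields an equivalent formula whose game is complete on all systems with at most $N$ states. The additions are quantifiers over auxiliary Boolean signals and an LTL premise. This bound is optimal: for generalized noninterference, every equivalent formula whose game is complete on these systems has size $\Omega(\log^* N)$, already at out-degree two. We also prove a converse to the $\exists^*\forall^*$ completeness theorem, for systems with finitely many traces and formulas whose existential and universal quantifiers range over complementary classes of traces.

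## I. Introduction

A requirement on information flow usually compares several executions of a system, which makes it a *hyperproperty* [1]. The logic HyperLTL [2] expresses such requirements by quantifying over traces. Consider a system with a secret $\mathit{sec}$ and an observable output $\mathit{obs}$, and write $\pi\equiv\pi'$ for $\square(\mathit{obs}_\pi\leftrightarrow \mathit{obs}_{\pi'})$. *Generalized noninterference* says that every sequence of secrets is compatible with every observation:

$$\forall\pi_1.\forall\pi_2.\exists\pi_3.\ \square(\mathit{sec}_{\pi_1}\leftrightarrow \mathit{sec}_{\pi_3})\wedge \pi_2\equiv\pi_3. \tag{GNI}$$

*Noninference* says that every observation can also arise without the secret:

$$\forall\pi_1.\exists\pi_2.\ \pi_1\equiv\pi_2\wedge\square\neg \mathit{sec}_{\pi_2}. \tag{NI}$$

Both formulas alternate quantifiers, and statements about nested knowledge need further alternations [3]. The standard model-checking algorithm complements an automaton at each alternation [4].

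**Verification games.** An alternative is to let players construct the quantified traces one step at a time [5], [6]. Beutner and Finkbeiner [3] define such a game for arbitrary prefixes. It has one player per quantifier, and a player cannot see the traces quantified after her own. Winning strategies for the existential players prove the formula. They can be supplied by a user and checked as certificates. For $\exists^*\forall^*$ formulas, every true instance has such a proof. For other formulas this can fail, because a witness may depend on the future of an earlier trace.

**Completeness via prophecies.** A *prophecy* [7] obliges a universal player to announce a fact about the future. Suitable $\omega$-regular prophecies make the game complete for $\forall^*\exists^*$ formulas [6]. The same is conjectured for arbitrary prefixes in [3], and was proved by Winter and Zimmermann [8] for their version of the game.

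These prophecies are computed from the system under verification. In [8], they come from the automata of the complementation-based algorithm, and their number is bounded only by a tower of exponentials. Writing down the complete game thus repeats the work that the game was meant to avoid. Winter and Zimmermann ask whether complementation can be dispensed with.

Ideally, every property would behave like an $\exists^*\forall^*$ property and have one proof rule that is complete for all systems. We determine how close one can get to this ideal by rewriting the formula.

**Completeness via partial information.** We add auxiliary players who choose only Boolean signals. The existential ones ask questions during the play, and the universal ones answer them. All knowledge about the system then resides in the strategies. Our main result (Theorem 1) is the following.

> For a fixed HyperLTL formula and a fixed bound on the out-degree, adding $O(\log^* N)$ symbols gives an equivalent formula whose game is complete on all systems with at most $N$ states.

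Here $\log^*$ is the iterated logarithm. The result holds for every quantifier prefix and every LTL body. The new formula is obtained syntactically and uses no additional copy of the system.

The proof has two steps. First, three fixed LTL prophecies suffice to obtain any regular Skolem function, if they are evaluated along the residue classes modulo a large number $B$ (Section III). Second, $O(\log^* B)$ players can enforce truthful answers to these prophecies (Section IV).

**Optimality.** The dependence on $N$ cannot be removed. Every formula that is equivalent to GNI or NI, and whose game is complete on all systems of out-degree two with at most $N$ states, has size $\Omega(\log^* N)$ (Theorem 2). The formula may use any prefix, any body, and any auxiliary signals. For these properties, the optimal size is therefore $\Theta(\log^* N)$.

**A converse for $\exists^*\forall^*$.** Suppose that the existential and universal quantifiers of a formula range over complementary classes of traces, as when one system is compared with another. On systems with finitely many traces, such a formula has a fixed reformulation with a complete game if and only if it is equivalent there to an $\exists^*\forall^*$ formula (Theorem 3).

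**Applications.** Theorem 1 gives a complete format for interactive proofs and certificates in which no prophecies have to be designed. It does not speed up automated model checking. The game remains expensive to solve, and the finite-memory strategies in our proof can be non-elementarily large.

The appendices contain all proofs.

## II. Preliminaries

We write $[M]=\{1,\dots,M\}$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Then $\log^*N$ is the least $j$ with $\mathrm{tow}(j)\ge N$.

**Kripke structures.** Fix a finite set $\mathit{AP}$ of atomic propositions. As in [3], a Kripke structure (KS) $\mathcal K=(S,s_{\mathit{init}},\mathbb D,\kappa,\ell)$ has finite sets $S$ of states and $\mathbb D$ of directions, a separate initial state $s_{\mathit{init}}$, a transition function $\kappa:(S\cup\{s_{\mathit{init}}\})\times\mathbb D\to S$, and a labeling $\ell$ of all states by letters in $2^{\mathit{AP}}$. Its *degree* is $|\mathbb D|$. A *path* is an infinite sequence of states that starts in $s_{\mathit{init}}$ and follows $\kappa$. Its sequence of labels is a *trace*.

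**Formulas.** We use LTL with the operators $\bigcirc$ (next), $\mathcal U$ (until), $\lozenge$ (eventually) and $\square$ (always). A *formula* has the form
$$Q_1x_1\dots Q_mx_m.\ \psi,\qquad Q_i\in\{\forall,\exists\}.$$
Each $x_i$ is of one of two kinds.

- A *trace variable* $\pi$ ranges over a given nonempty set $T$ of traces.
- A *signal variable* is a tuple of named bits. It ranges over all infinite sequences of valuations in which all bits are false at position $0$.

The *body* $\psi$ is an LTL formula over these bits and the atoms $a_\pi$, for $a\in \mathit{AP}$. This defines $T\models\varphi$ in the usual way. We write $\mathcal K\models\varphi$ if the trace set of $\mathcal K$ satisfies $\varphi$. The size $|\varphi|$ is the number of symbols, where each atom and each declared bit counts as one. A *HyperLTL formula* is a formula without signals.

Signals are a form of propositional quantification [9]. They already occur in [3], where $\mathcal K$ is extended to a structure $\mathcal K^P$ with unconstrained propositions $P$. A quantifier over $\mathcal K^P$ is a trace quantifier followed by a signal quantifier. Conversely, a signal quantifier is a quantifier over $\mathcal K^P$ whose $\mathcal K$-component is never mentioned.

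**Automata.** Every LTL formula has an equivalent deterministic parity automaton (DPA) of doubly exponential size. Büchi automata can be complemented, and converted to DPAs, at exponential cost [10], [11].

**The verification game.** The game of [3] for $\mathcal K$ and $\varphi$ has one player for each variable. In round $t=0,1,\dots$, the players choose position $t+1$ of their paths or signals, in the order of the prefix. Player $i$ observes only the players $1,\dots,i$.

A strategy for player $i$ is therefore a *causal* function from the paths and signals of the earlier players to her own. This means that its output up to any position depends only on its inputs up to that position. We write $\mathit{wins}(\mathcal K,\varphi)$ if the existential players have strategies under which the body holds for all choices of the universal players.

As a finite arena, the game stores the current states and bits, the player to move, and the state of a DPA for the body.

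**Proposition 1 ([3]).** *If $\mathit{wins}(\mathcal K,\varphi)$, then $\mathcal K\models\varphi$. The converse holds if $\varphi$ is an $\exists^*\forall^*$ HyperLTL formula.*

Equivalent formulas can have different games. We look for an equivalent formula whose game is complete.

**Definition 1.** A formula $\varphi'$ *captures* $\varphi$ on a class $\mathcal C$ of KSs if, for every $\mathcal K\in\mathcal C$,
$$\mathcal K\models\varphi\iff\mathcal K\models\varphi'\iff \mathit{wins}(\mathcal K,\varphi').$$

For example, a family of LTL prophecies as in [3] that makes the game complete on $\mathcal C$ gives a formula that captures $\varphi$ on $\mathcal C$.

## III. Dilated Prophecies

In Sections III and IV, and in their proofs, we omit position $0$, which no player chooses. We renumber the other positions so that position $t$ is chosen in round $t$.

### A. Regular Skolem Functions

A function $f:\Sigma^\omega\to(\{0,1\}^d)^\omega$ is *$q$-regular* if it is described as follows by a DPA over $\Sigma\times\{0,1\}$ with at most $q$ states and at most $q$ colors. The DPA has $d$ designated start states. Bit $l$ of $f(u)(t)$ is $1$ exactly if the DPA, from its $l$th start state, accepts the word $u$ with only position $t$ marked.

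For a KS of degree at most $2^d$, we identify $\mathbb D$ with a subset of $\{0,1\}^d$. The next lemma is a quantitative form of the uniformization theorem for $\omega$-regular relations [12], [13].

**Lemma 1.** *Let $\varphi=Q_1\pi_1\dots Q_n\pi_n.\psi$ be a HyperLTL formula with $n\ge1$. Let $\mathcal K\models\varphi$ have at most $N$ states and degree at most $2^d$. For some*
$$q\le \mathrm{tow}\big(\log^*(N+|\varphi|+d)+O(n)\big)$$
*there are $q$-regular functions $f_i:(S^{i-1})^\omega\to\mathbb D^\omega$, one for each existential $\pi_i$, with the following property. A tuple of paths satisfies $\psi$ whenever each existential path follows the directions that $f_i$ assigns to the preceding paths.*

The functions $f_i$ need not be causal. Our task is to make their values available in time.

### B. Three Prophecies Suffice

For $B\ge1$, a *$B$-block* is an interval $[iB,(i+1)B)$ with $i\in\mathbb N$. A *$B$-lane* is a residue class of $\mathbb N$ modulo $B$. We evaluate prophecies along lanes and call them *dilated*.

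In front of each existential trace quantifier, we will insert a fresh copy of the *oracle prefix*
$$\exists(\alpha,\beta).\ \forall(p,g).\ \exists\gamma.\ \forall a.$$
The signals $\gamma$ and $a$ have $d$ bits each, and $\alpha,\beta,p,g$ are single bits. We regard $\alpha,\beta,\gamma$ as questions and $p,g,a$ as answers.

**Definition 2.** The answers are *$B$-truthful* if, for every $t$:

- $p(t)$ holds iff the subsequence at positions $t,t+B,t+2B,\dots$ satisfies $\alpha\,\mathcal U\,\beta$;
- $g(t)$ holds iff this subsequence satisfies $\square\lozenge\beta$;
- $a(t)=\gamma(t+3B)$.

Partial information is essential here. If the player of $\gamma$ could see $a$, she could contradict every answer $3B$ rounds later. Because she cannot, truthful answers always exist.

**Lemma 2.** *Let $f$ be $q$-regular and $B\ge2q^2$. There are finite-memory causal functions that produce $(\alpha,\beta)$ from $u$, and $\gamma$ from $(u,p,g)$, such that $a=f(u)$ whenever the answers are $B$-truthful.*

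The first function follows runs of the DPA for $f$ from all its states. It reports which runs merge and which colors they visit. From the answers, the second function learns which states accept the rest of $u$. This determines $f(u)$ with a delay of three blocks, and the last prophecy removes the delay.

## IV. A Complete Game with Log-Star Overhead

It remains to enforce $B$-truthfulness with a small formula.

Suppose first that a signal marks one lane. An LTL formula of size independent of $B$ can check the answers on this lane, by moving from mark to mark. The existential players would like to mark a lane that contains a lie. However, they discover the lie too late, and for a liveness lie they identify the lane only in the limit.

We therefore let an existential player repeatedly *announce* the name of the lane she currently suspects. A universal player must repeat one name from the beginning, and this name must agree with her announcement infinitely often. We check the lane that he names.

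He can now cheat by changing the name during the play. But names have length only about $\log B$, so this is a lie on a lane of exponentially smaller modulus. Two more players deal with it in the same way. After about $\log^*B$ steps, only one lane is left.

### A. Naming Lanes

Let $B_0=1$ and $B_{j+1}=B_j\cdot2^{B_j}$, so that $B_j\ge\mathrm{tow}(j)$. We call $B_j$-blocks and $B_j$-lanes the blocks and lanes of *level $j$*. For $0\le j<h$ we use two signals:
$$e_j=(v'_j,o'_j)\ \text{ (existential)},\qquad c_j=(v_j,o_j,k_j,z_{j+1})\ \text{ (universal)}.$$
Put $z_0:=\mathit{true}$. The bits $z_j$ and $k_j$ form nested counters in the style of [14], [15]. Their *intended values* are as follows.

- The bit $z_j$ marks the last position of each level-$j$ block.
- In the $i$th level-$j$ block, counting from $0$, the bit $k_j$ spells $i\bmod 2^{B_j}$ in binary, with the most significant bit first.

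We abbreviate
$$\begin{aligned}
\mathit{rest}_j(\xi)&:=\xi\ \mathcal U\ (\xi\wedge z_j),\\
\mathit{later}_j(\xi)&:=z_j\vee\bigcirc \mathit{rest}_j(\xi),\\
\mathit{next}_j(\xi)&:=\neg z_j\ \mathcal U\ (z_j\wedge\bigcirc \mathit{rest}_j(\xi)).
\end{aligned}$$
If $z_j$ has its intended value, these formulas say that $\xi$ holds from here to the end of the block, at all strictly later positions of the block, and throughout the next block, respectively. Further, let
$$\lambda_0:=\mathit{true},\qquad \lambda_{j+1}:=o_j\wedge \mathit{later}_j(\neg o_j)\wedge \mathit{next}_j(k_j\leftrightarrow v_j),$$
$$\bigcirc_j\,\xi:=\bigcirc\big(\neg\lambda_j\ \mathcal U\ (\lambda_j\wedge\xi)\big).$$
None of these definitions is recursive, so each $\lambda_j$ has constant size.

**Lemma 3.** *Suppose that $z_j$ and $k_j$ have their intended values and that $(v_j,o_j)$ repeats a word of length $B_j$. Then $\lambda_{j+1}$ holds either nowhere or exactly on one lane of level $j+1$. Every lane of level $j+1$ arises from some word.*

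For each lane we fix such a word and call it the *name* of the lane. If $\lambda_j$ holds exactly on one level-$j$ lane, then on this lane $\bigcirc_j$ moves $B_j$ positions ahead.

### B. The Formula

For $0\le j<h$, the formula $\chi_j$ checks on the selected lane that $(v_j,o_j)$ is periodic and that the counter is incremented. With $\oplus$ for exclusive or,
$$\chi_j:=\square\Big(\lambda_j\to\big[(v_j\leftrightarrow\bigcirc_jv_j)\wedge(o_j\leftrightarrow\bigcirc_jo_j)\wedge\big(\bigcirc_jk_j\leftrightarrow(k_j\oplus \mathit{later}_j(k_j))\big)\big]\Big).$$
The formula $\mu_j$ initializes the counter, defines the blocks of the next level, and compares the name with the announcement:
$$\begin{aligned}\mu_j:={}&\mathit{rest}_j(\neg k_j)\ \wedge\ \square\big(z_{j+1}\leftrightarrow(z_j\wedge \mathit{next}_j(\neg k_j))\big)\\&\wedge\ \square\lozenge\,\mathit{next}_j\big((v_j\leftrightarrow v'_j)\wedge(o_j\leftrightarrow o'_j)\big).\end{aligned}$$
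At the top level we check the answers. Let $\chi_h$ be the conjunction, over all oracle prefixes, of
$$\begin{aligned}\square\Big(\lambda_h\to\big[&\big(p\leftrightarrow(\beta\vee(\alpha\wedge\bigcirc_hp))\big)\wedge(g\leftrightarrow\bigcirc_hg)\\&\wedge\big((p\vee g)\to\lozenge(\lambda_h\wedge\beta)\big)\wedge(a\leftrightarrow\bigcirc_h\bigcirc_h\bigcirc_h\gamma)\big]\Big),\end{aligned}$$
where the last equivalence is taken bit by bit. Finally, let $\zeta$ be the conjunction of $\lozenge\square(\beta\to g)$ over all oracle prefixes.

**Definition 3.** Let $\varphi$ be a HyperLTL formula with body $\psi$, and let $d,h\ge1$. The formula $\varphi^{d,h}$ is obtained in three steps.

1. Insert a fresh oracle prefix immediately before each existential trace quantifier.
2. Append $\exists e_{h-1}.\forall c_{h-1}.\cdots\exists e_0.\forall c_0$ to the prefix.
3. Replace the body by $(\bigcirc\theta)\to\psi$, where
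$$\theta:=\zeta\wedge\bigwedge_{j=0}^{h}\chi_j\wedge\bigwedge_{j=0}^{h-1}\mu_j .$$

The leading $\bigcirc$ skips the omitted initial position. Everything added to $\varphi$ depends only on $d$, $h$ and the quantifier prefix of $\varphi$.

### C. Soundness and Completeness

**Theorem 1.** *There is a constant $c$ such that the following holds for every HyperLTL formula $\varphi$ with $n\ge1$ quantifiers and all $d,h\ge1$.*

1. *The formula $\varphi^{d,h}$ has size $|\varphi|+O(nd+h)$. It has $n$ trace quantifiers and at most $4n+2h$ signal quantifiers.*
2. *For every KS $\mathcal K$, we have $\mathcal K\models\varphi^{d,h}$ iff $\mathcal K\models\varphi$.*
3. *If $h\ge\log^*(N+|\varphi|+d)+cn$, then $\varphi^{d,h}$ captures $\varphi$ on the KSs of degree at most $2^d$ with at most $N$ states. Finite-memory strategies suffice.*

For fixed $\varphi$ and $d$, we can take $h=\log^*N+O(1)$. The arena of the complete game then has at most
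$$(N+1)^n\cdot2^{2^{O(\log^*N)}}$$
vertices. The first factor is already present in the incomplete game of [3]. The second grows more slowly than any fixed iterate of the logarithm.

## V. Optimality

A reformulation can use its universal players to extract information, as ours does. It can also establish that a witness exists indirectly, for example by induction along an order on the traces. A lower bound has to exclude all such arguments. We do so with systems in which every path commits early to a subset of the traces, and we choose these subsets at random.

### A. Row Presentations

Let $T$ be a finite set of ultimately periodic traces that agree on positions $0,\dots,L-1$, where $L\ge1$. Let $u_1,\dots,u_M\in T$ be distinct. Let $\mathcal R$ be a family of subsets of $[M]$, called *rows*, that covers $[M]$. For a row $Z$, put
$$T_Z:=T\setminus\{u_x: x\notin Z\}.$$

**Definition 4.** A *row presentation* of $T$ is a KS that begins with a tree whose leaves are at depth $L$. The inner nodes are labeled by the common prefix of $T$. There is one leaf $(Z,\sigma)$ for each row $Z$ and each letter $\sigma$ that some trace of $T_Z$ has at position $L$. The paths through this leaf generate exactly the traces of $T_Z$ with letter $\sigma$ at position $L$.

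Row presentations exist, and their trace set is $T$. The next lemma provides the rows.

**Lemma 4.** *Let $\tau,\rho\ge1$ and $k=(16\tau)^\rho$. There are a number $M$ with $2\le M\le2^{O(k)}$, a family of rows covering $[M]$, and for each $0\le j\le\rho$ a class of nonempty subsets of $[M]$, called $j$-large, such that $[M]$ is $\rho$-large and every $(j+1)$-large set $C$ has the following properties.*

*(a) For every row $Z$, the set $C\setminus Z$ is $j$-large.*

*(b) Every partition of $C$ into at most $\tau$ parts has a $j$-large part.*

*(c) If $f:C\to[M]\cup\{0\}$ satisfies $f(x)\ne x$ for all $x$, then $\{x\in C:f(x)\in Z\cup\{0\}\}$ is $j$-large for some row $Z$.*

### B. The Lower Bound

Suppose that a formula is false on each of the sets $T\setminus\{u_x\}$. In a row presentation of $T$, the universal players can pretend that some $u_x$ is missing, and leave $x$ undecided until all rows have been chosen. By (a), they can discard every $x$ whose trace an existential player could still produce. By (c), they can choose their own rows without deciding on $x$. By (b), they can afford to reveal a bounded amount of information through signals.

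**Lemma 5.** *For every formula $\varphi'$ with $m$ quantifiers, there are a number $M$ with $2\le M\le\mathrm{tow}(m+\log^*|\varphi'|+O(1))$ and a family of rows covering $[M]$ with the following property. Let $L$, $T$ and $u_1,\dots,u_M$ be as above, and suppose that $T\setminus\{u_x\}\not\models\varphi'$ for all $x\in[M]$. Then $\mathit{wins}(\mathcal K,\varphi')$ fails for every row presentation $\mathcal K$ of $T$.*

The number $M$ does not depend on $L$. We can therefore make $L$ large enough to select the row by binary choices.

**Theorem 2.** *Let $\varphi$ be GNI or NI. If a formula $\varphi'$ with $m$ quantifiers captures $\varphi$ on the KSs of degree at most two with at most $N$ states, then*
$$m+\log^*|\varphi'|\ \ge\ \log^*N-O(1).$$
*The least size of a formula that captures $\varphi$ on this class is $\Theta(\log^*N)$.*

In particular, no fixed formula captures GNI on all KSs of degree two, whatever prophecies and auxiliary players it uses.

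**Remark 1.** Theorem 1 needs some dependence on the degree. A formula that captures GNI on all KSs with at most $N$ states, of arbitrary degree, has size $\Omega(\sqrt{\log\log\log N})$.

## VI. A Converse for $\exists^*\forall^*$

Let $\mathcal F$ be the class of KSs with finitely many traces. It contains, for example, the acyclic systems that end in sink states.

We call a HyperLTL formula *polarized* if, for some LTL formula $\eta$, its existential quantifiers are relativized to the traces that satisfy $\eta$ and its universal quantifiers to the traces that violate $\eta$. Opacity has this form: for every secret trace there is a non-secret trace with the same observations. So does every formula whose universal quantifiers range over one system and whose existential quantifiers range over another, once the two systems are combined and marked. The number of alternations is unrestricted.

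**Theorem 3.** *A polarized HyperLTL formula is captured on $\mathcal F$ by some formula if and only if it is equivalent on $\mathcal F$ to an $\exists^*\forall^*$ HyperLTL formula.*

In this setting, the completeness theorem of [3] thus accounts for every property that can be captured independently of the system.

## VII. Related Work

**Games and prophecies.** Prophecy variables are due to Abadi and Lamport [7]. Coenen et al. [5] use strategies and prophecies for $\forall^*\exists^*$ hyperproperties, and Beutner and Finkbeiner [6] prove this method complete. Games for arbitrary prefixes appear in [3] and [8]. Kuske, Winter and Zimmermann [16] extend prophecies to a class of visibly pushdown $\forall^*\exists^*$ hyperproperties. The idea of guarding the body by a premise that the universal players can always satisfy comes from this line of work.

The completeness results in [6], [8], [16] keep the quantifier prefix and construct prophecies for a given system. We extend the prefix, and obtain one formula for all systems up to a given size and degree. This gives a complete game whose construction needs no complementation of system-dependent automata, as asked for in [8]. It is not a prophecy family for the original prefix, and complementation still occurs in our proof that winning strategies exist.

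**Hierarchical information.** The non-elementary power of hierarchically informed players goes back to Peterson and Reif [17] and to Pnueli and Rosner [18]. Kaiser [19] gives exact hierarchical model-checking games for automatic structures. In his games, strategies are chosen level by level and may depend on the strategies at earlier levels. In the game studied here, all existential strategies are fixed in advance.

**Techniques.** Lemma 2 is related to the Elgot–Mezei decomposition of rational functions into a forward and a backward pass [20]. In our decomposition, the backward operations are fixed up to the modulus. Ordering merging runs by seniority is a standard device in determinization [10], [11]. Nested counters come from the lower bounds of Stockmeyer [14] and of Sistla, Vardi and Wolper [15]. Repeatedly replacing a discrepancy by its exponentially shorter address resembles the technique of Cole and Vishkin [21]. The last step in the proof of Theorem 3 parallels the equality of sensitivity and certificate complexity for monotone Boolean functions [22].

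## VIII. Conclusion and Future Work

Partial information was introduced into the verification game to make it sound. We have shown that it can also make the game complete. For a fixed formula and a fixed degree, an overhead of $O(\log^*N)$ symbols suffices, and standard information-flow properties require this much.

Two questions remain open. The first is which formulas can be captured independently of the system, beyond the setting of Theorem 3. The second concerns the scope of our lower bounds. They apply to games whose soundness comes from a logical equivalence, as in the prophecy constructions of [3], [6]. We do not know whether they extend to games that are sound only because their players are unable to realize existing witnesses causally.

## Appendix A. Dilated Prophecies

**Proof of Lemma 1.** Let $V_i\subseteq(S^i)^\omega$ be the set of tuples of paths that satisfy the part of $\varphi$ after the $i$th quantifier. The set $V_n$ has a DPA whose size is bounded by a fixed number of exponentials in $N+|\varphi|$. Passing from $V_i$ to $V_{i-1}$ takes a constant number of products, projections and complementations. Hence all $V_i$ have automata within the stated bound.

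For existential $\pi_i$, consider the pairs $(u,w)\in(S^{i-1})^\omega\times\mathbb D^\omega$ such that $u\notin V_{i-1}$, or $u$ extended by the path with directions $w$ lies in $V_i$. Every $u$ occurs in such a pair. Take a Büchi automaton for this relation. Regard $w$ as an output carried by the transitions of a run on $u$, and order the transitions linearly.

Cut each accepting run into *segments* after every transition that enters an accepting state. Compare segments first by length and then lexicographically. Call an accepting run on $u$ *greedy* if no accepting run on $u$ shares its first $l$ segments, for some $l\ge0$, and has a smaller next segment.

There is exactly one greedy run on $u$. It is obtained by repeatedly choosing the least segment after which an accepting continuation exists. The resulting run is accepting because it has infinitely many segments. Let $f_i(u)$ be its output.

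A Büchi automaton can detect that an accepting run is not greedy by guessing a second run. So, for each output bit, the language of marked words on which this bit of $f_i$ is $1$ is obtained with a constant number of further products, complementations and projections. Determinize these $d$ automata and take their disjoint union. This adds a constant number of exponentials.

Since $\mathcal K\models\varphi$, the set $V_0$ contains the empty tuple. If a tuple of paths follows the functions $f_i$, then by induction its first $i$ components lie in $V_i$. For $i=n$, it satisfies $\psi$. ∎

**Proof of Lemma 2.** Let $\mathcal A$ be the DPA for $f$. Let $W_i$ be the set of states from which $\mathcal A$ accepts the unmarked suffix of $u$ that starts with block $i$.

*Tokens.* At the beginning of each block, there is exactly one token on each state of $\mathcal A$, and the tokens are linearly ordered by seniority. During the block, every token follows $\mathcal A$ on the unmarked input.

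At the end of the block, a token that shares its state with a more senior token *retires*. Its *heir* is the most senior token on that state. The retired tokens are moved to the vacant states by a fixed rule and become junior to all other tokens. The other tokens keep their relative order.

*Questions.* Reserve one lane for each pair $(x,y)$ of tokens, and one lane for each pair $(x,c)$ of a token and a color. This needs at most $2q^2$ lanes. In block $i+1$, report on block $i$ as follows.

- On lane $(x,y)$, set $\alpha$ iff $x$ did not retire. Set $\beta$ iff $x$ retired with heir $y$.
- On lane $(x,c)$, set $\beta$ iff $x$ visited color $c$ while following $\mathcal A$.

All other values of $\alpha$ and $\beta$ are false.

*Recovering $W_i$.* Assume that the answers are $B$-truthful. In block $i+1$, the answer $p$ on lane $(x,y)$ is true exactly if $x$ retires in some block $i'\ge i$ and, at the first such retirement, has heir $y$. For each token $x$, we decide whether its state at the beginning of block $i$ lies in $W_i$. We treat the tokens in the order of their seniority at that time, starting with the most senior.

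If $x$ never retires from block $i$ on, it follows a single run forever. The answers $g$ on the lanes $(x,c)$ give the colors that this run visits infinitely often. They determine whether it accepts.

Otherwise, let $x$ first retire in block $i'\ge i$, with heir $y$. Every token that retires in one of the blocks $i,\dots,i'-1$ is junior to $x$ during block $i'$. Hence $y$ does not retire in these blocks, and it was already senior to $x$ at the beginning of block $i$. The runs from the states of $x$ and $y$ at that time meet by the end of block $i'$. So the verdict for $x$ equals the verdict for $y$, which is already known.

Thus $W_i$ is known at the end of block $i+1$.

*Producing $\gamma$.* Let $t$ lie in block $i$. Run $\mathcal A$ from its $l$th start state on blocks $0,\dots,i$ of $u$, with position $t$ marked. Bit $l$ of $f(u)(t)$ is $1$ iff the state reached lies in $W_{i+1}$. This is known at the end of block $i+2$. Position $t+3B$ lies in block $i+3$, so we can causally set $\gamma(t+3B)=f(u)(t)$. Truthfulness then gives $a(t)=f(u)(t)$. In the first three blocks, and when the answers are inconsistent, we output default values.

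Both functions need only the position modulo $B$, the inputs and token configurations of the last four blocks, and the states reached from the start states before these blocks. This is finite memory. ∎

## Appendix B. The Complete Game

**Proof of Lemma 3.** If $o_j$ never holds, neither does $\lambda_{j+1}$. Otherwise, let $r\in\{0,\dots,B_j-1\}$ be the last offset in a block at which $o_j$ holds, and let $\nu$ be the number spelled by $v_j$. Then $\lambda_{j+1}$ holds exactly at the positions $iB_j+r$ with $i+1\equiv\nu\pmod{2^{B_j}}$. These form the residue class of $(\nu-1)B_j+r$ modulo $B_{j+1}$. Every residue class has this form. ∎

**Proof of Theorem 1.** *Item 1.* Each level $j<h$ contributes two quantifiers and a formula of constant size. Each oracle prefix contributes four quantifiers and $O(d)$ symbols.

*Item 2.* If $\mathcal K\models\varphi$, then $\mathcal K\models\varphi^{d,h}$, because the witnesses for $\varphi$ make $\psi$ true regardless of the signals.

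For the converse, we define an *honest* value for each universal signal. It depends only on the existential signal immediately before it.

- The answers $(p,g)$ and $a$ are $B_h$-truthful.
- The bits $k_j$ and $z_{j+1}$ have their intended values.
- The pair $(v_j,o_j)$ repeats a word of length $B_j$ that $e_j$ spells in infinitely many level-$j$ blocks. Such a word exists by the pigeonhole principle.

Honest values satisfy $\theta$, whatever the other values are. Each $\mu_j$ holds by construction. By Lemma 3, each $\lambda_j$ holds nowhere or exactly on one level-$j$ lane. In the first case, $\chi_j$ is vacuous. In the second, $\bigcirc_j$ moves $B_j$ positions ahead on this lane. Then $\chi_j$ follows from periodicity and binary incrementation if $j<h$, and from truthfulness if $j=h$. Finally, $\beta$ holds only finitely often on each lane where $g$ is false. There are finitely many lanes, so $\zeta$ holds.

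Now take Skolem functions for $\varphi^{d,h}$ and supply honest values for all universal signals, in the order of the prefix. Each existential trace then depends only on the earlier traces. Since $\theta$ always holds, so does $\psi$. Hence $\mathcal K\models\varphi$.

*Item 3.* By item 2 and Proposition 1, it suffices to construct winning strategies when $\mathcal K\models\varphi$. Take $q$ and the functions $f_i$ from Lemma 1. For a sufficiently large constant $c$, the assumption on $h$ gives $B_h\ge\mathrm{tow}(h)\ge2q^2$.

In the oracle prefix before $\pi_i$, the existential players use the functions of Lemma 2 for $f_i$ and $B=B_h$. Their input $u$ consists of the paths for $\pi_1,\dots,\pi_{i-1}$. In round $t$, the player of $\pi_i$ takes the direction $a(t)$, or a default direction if $a(t)\notin\mathbb D$.

To define the remaining strategies, call a level-$j$ lane $\Lambda$ *clean* in a play if $\chi_j$ holds when $\lambda_j$ is read as membership in $\Lambda$ and $z_j$ is given its intended value. For $1\le j\le h$, cleanness depends only on signals that are quantified before $e_{j-1}$. It is a conjunction of regular safety conditions and, for $j=h$, of conditions saying that every request is eventually followed by a response. So, for each $\Lambda$, cleanness is recognized by a deterministic Büchi automaton, which counts positions modulo $B_j$.

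The player of $e_{j-1}$ runs these automata for all level-$j$ lanes and maintains one lane as her *suspect*. Whenever the automaton of the suspect is in an accepting state, she moves on to the next lane in cyclic order. In each block of level $j-1$, she spells the name of the lane that she suspected at the beginning of the block. All strategies defined so far are causal and have finite memory.

If some level-$j$ lane is not clean, the suspect eventually stays on a lane that is not clean. Indeed, it cannot stay on a clean lane forever. And if it changed infinitely often, the automata of all lanes would accept.

Consider a play under these strategies. If $\theta$ fails, the play is won. So assume that $\theta$ holds.

*Claim. For $0\le j\le h$, the bit $z_j$ has its intended value and all level-$j$ lanes are clean.*

For $j=0$ there is only one lane, and $\chi_0$ says that it is clean. Assume the claim for some $j<h$. Since all level-$j$ lanes are clean, $(v_j,o_j)$ has period $B_j$, and $k_j$ is incremented from each block to the next. The first conjunct of $\mu_j$ now gives $k_j$ its intended value. The second conjunct does the same for $z_{j+1}$.

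Suppose that some lane of level $j+1$ is not clean. Then, from some block on, $e_j$ spells the name of one such lane $\Lambda$. By the third conjunct of $\mu_j$, the pair $(v_j,o_j)$ spells this name in some block. By periodicity, it does so in every block. Thus $\lambda_{j+1}$ holds exactly on $\Lambda$. But then $\chi_{j+1}$ says that $\Lambda$ is clean. This contradiction proves the claim.

We deduce that the answers of every oracle prefix are $B_h$-truthful. Fix a level-$h$ lane, which is clean by the claim.

- Along this lane, $p$ satisfies the one-step unfolding of $\alpha\,\mathcal U\,\beta$, and $p$ implies that $\beta$ eventually holds. Hence $p$ is the truth value of $\alpha\,\mathcal U\,\beta$.
- The bit $g$ is constant on the lane. If it is true, cleanness gives infinitely many occurrences of $\beta$ on the lane. If it is false, $\zeta$ allows only finitely many.
- The equation $a(t)=\gamma(t+3B_h)$ is part of cleanness.

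By Lemma 2, every existential path follows its function $f_i$. By Lemma 1, the play satisfies $\psi$. ∎

## Appendix C. Optimality

**Proof of Lemma 4.** Put
$$b=16\tau,\qquad k=b^\rho,\qquad \delta=2^{-k-4}/k,\qquad R=\delta^{-4},\qquad M=R^2 .$$
Then $M=2^{O(k)}$ and $2R\le\delta M$. Since $\ln R\le4/\delta$ and $8k+16\le1/\delta$, we also have
$$(2k+4)\ln R\le\delta^{-2}=\delta^2R. \tag{1}$$

Choose $A_1,\dots,A_R\subseteq[M]$ independently and uniformly at random. For $J\subseteq[R]$, write $A_J=\bigcup_{i\in J}A_i$. There are at most $R^{2k}$ sets $J$ with $|J|\le k$. We show that, with positive probability, both of the following hold.

(i) If $|J|\le k$, then $|[M]\setminus A_J|\ge2^{-k-1}M$.

(ii) Let $J_1,\dots,J_R\subseteq[R]$ have at most $k$ elements each, and put $U_x=\{i:x\notin A_{J_i}\}$. Then there is $Y\subseteq[M]$ with $|Y|\le2R$ such that all distinct $x,y\in[M]\setminus Y$ satisfy
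$$|\{i\in U_x:y\in A_i\}|\ \ge\ |U_x|/2-\delta R. \tag{2}$$

We use Hoeffding's inequality [23]: a sum of at most $l$ independent $\{0,1\}$-valued variables falls more than $s$ below its mean with probability at most $\exp(-2s^2/l)$.

For fixed $J$, each point lies outside $A_J$ independently with probability at least $2^{-k}$. Hence (i) fails with probability at most $R^{2k}\exp(-2\delta^2R^2)$.

If (ii) fails for $J_1,\dots,J_R$, there are $R$ pairwise disjoint pairs $(x,y)$ that violate (2). Otherwise, the points of a maximal disjoint family of violating pairs could serve as $Y$.

Fix $J_1,\dots,J_R$ and $R$ disjoint pairs. Condition on the memberships of all first components $x$ in the sets $A_i$. This determines the sets $U_x$, while the memberships of the second components remain independent and uniform. So the pairs violate (2) independently, each with probability at most $\exp(-2\delta^2R)$. Therefore (ii) fails with probability at most
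$$R^{2kR}\,M^{2R}\exp(-2\delta^2R^2)=\exp\big((2k+4)R\ln R-2\delta^2R^2\big).$$
By (1), both failure probabilities are at most $\exp(-\delta^2R^2)<1/2$. Fix sets $A_i$ that satisfy (i) and (ii).

The rows are the sets $A_i$ and all subsets of $[M]$ with at most $2R$ elements. They cover $[M]$. Call $C$ *$j$-large* if
$$|C\setminus A_J|\ge8\delta b^jM\quad\text{whenever }|J|\le b^j .$$
Large sets are nonempty, and $[M]$ is $\rho$-large by (i).

Let $C$ be $(j+1)$-large and put $w=8\delta b^jM$. Removing at most $b^{j+1}$ of the sets $A_i$ from $C$ leaves at least $bw$ points. Also, $2R\le\delta M\le w/8$.

(a) Removing a row $A_i$ uses one additional index. Removing any other row loses at most $2R$ points. In both cases, $C\setminus Z$ is $j$-large.

(b) If no part is $j$-large, choose for each part at most $b^j$ sets $A_i$ that leave fewer than $w$ of its points. Together, at most $\tau b^j$ sets leave fewer than $\tau w$ points of $C$. This is a contradiction.

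(c) Suppose that none of the rows $A_i$ works. For each $i$, there is then a set $J_i$ with $|J_i|\le b^j$ and
$$|\{x\in C\setminus A_{J_i}:f(x)\in A_i\}|<w .$$
Take $Y$ from (ii), and put
$$C'=\{x\in C\setminus Y:f(x)\notin Y\cup\{0\}\},\qquad C''=\{x\in C:f(x)\in Y\cup\{0\}\}.$$
For $x\in C'$, inequality (2) applies to $y=f(x)$, because $f(x)\ne x$. Counting pairs $(x,i)$ in two ways gives
$$Rw>\sum_{x\in C'}|\{i\in U_x:f(x)\in A_i\}|\ \ge\ \frac12\sum_{i=1}^R|C'\setminus A_{J_i}|-\delta RM .$$
So some $i$ satisfies $|C'\setminus A_{J_i}|<2w+2\delta M\le3w$. Since $C\subseteq C'\cup C''\cup Y$, every $J$ with $|J|\le b^j$ satisfies
$$|C''\setminus A_J|\ \ge\ |C\setminus A_{J\cup J_i}|-3w-2R\ \ge\ (b-4)w\ \ge\ w .$$
Thus $C''$ is $j$-large, and the row $Y$ works. ∎

**Proof of Lemma 5.** Take a DPA for the body of $\varphi'$. Let $\tau_0$ be the result of applying $s\mapsto2^s$ to its number of states $m$ times. Let $\Gamma=2^{|\varphi'|+|\mathit{AP}|}$, which bounds the number of letters of any variable. Apply Lemma 4 with $\tau=\tau_0\Gamma$ and $\rho=2m$. The DPA is doubly exponential in $|\varphi'|$, so $M$ satisfies the stated bound.

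*Types.* The *opening* of a trace or signal is its restriction to positions $0,\dots,L-1$. All traces of $T$ have the same opening. We assign a *type* to each tuple of openings for the first $i$ variables.

- For $i=m$, the type is the state that the DPA reaches on the tuple.
- For $i<m$, it is the set of types of all extensions by an opening for variable $i+1$.

For each $i$, there are at most $\tau_0$ types. They have the following property.

($*$) *Let $\emptyset\ne T'\subseteq T$. Whether values for the first $i$ variables satisfy the rest of $\varphi'$ over $T'$ depends only on the type of their openings and on their letters from position $L$ on.*

For $i=m$, this holds because the automaton is deterministic. For $i<m$, we use downward induction. Consider two tuples with the same type and the same letters from position $L$ on. If variable $i+1$ is a trace variable, extending both by the same trace gives equal types, since there is only one opening. If it is a signal variable, any extension of one tuple can be matched in the other: choose an opening that gives the same type, and keep the letters from position $L$ on. This proves ($*$).

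*Defeating the strategies.* Fix a row presentation $\mathcal K$ and arbitrary strategies for the existential players. For $i=0,\dots,m$, we construct a $2(m-i)$-large set $C_i$ and, for each $x\in C_i$, a tuple $w^x$ of paths and signals for the first $i$ players. They satisfy three conditions.

1. The tuples $w^x$, for $x\in C_i$, all agree on positions $0,\dots,L$.
2. In each $w^x$, the existential players follow their strategies.
3. The traces in $w^x$ belong to $T\setminus\{u_x\}$, and $w^x$ falsifies the rest of $\varphi'$ over $T\setminus\{u_x\}$.

For $i=0$, take $C_0=[M]$. Each step below applies Lemma 4 at most twice. This suffices, because a $(j+1)$-large set is also $j$-large, by (b). There are three cases for player $i+1$.

*The player is existential.* Extend each $w^x$ according to her strategy. By causality, the extensions agree on positions $0,\dots,L$. If she chooses a signal, keep $C_i$. If she chooses a path, all these paths pass through the same leaf $(Z,\sigma)$, and we take $C_{i+1}=C_i\setminus Z$, using (a). For $x\notin Z$, her trace lies in $T_Z\subseteq T\setminus\{u_x\}$. In both cases the rest of the formula remains false, since the quantifier is existential.

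*The player is universal and chooses a signal.* For each $x\in C_i$, choose a signal that keeps the rest of the formula false. Partition $C_i$ by the type of the extended tuple and by the new letter at position $L$. Let $C_{i+1}$ be a large part, using (b). Fix one member of this part, and give all the new signals the opening chosen for that member. The earlier openings are common to all $x$, so no type changes. Condition 3 is preserved by ($*$), and condition 1 now holds.

*The player is universal and chooses a path.* For each $x\in C_i$, choose a trace $y_x\in T\setminus\{u_x\}$ that keeps the rest of the formula false. By (b), pass to a large set on which all $y_x$ have the same letter $\sigma$ at position $L$. Define $f(x)=x'$ if $y_x=u_{x'}$, and $f(x)=0$ if $y_x$ is none of $u_1,\dots,u_M$. Then $f(x)\ne x$. By (c), there are a row $Z$ and a large set $C_{i+1}$ such that $y_x\in T_Z$ for all $x\in C_{i+1}$. Generate each of these traces by a path through the leaf $(Z,\sigma)$. The resulting paths agree on positions $0,\dots,L$.

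Finally, $C_m$ is nonempty. For $x\in C_m$, the tuple $w^x$ is a play that follows the existential strategies and violates the body. So the strategies are not winning. ∎

**Proof of Theorem 2.** Take $M$ and the rows for $\varphi'$ from Lemma 5, and put $L=M+1$. For $x\in[M]$, let $u_x$ be the trace on which $\mathit{obs}$ holds exactly at position $L+x$ and $\mathit{sec}$ never holds. Let $u'_x$ be the same trace, except that $\mathit{sec}$ holds at position $L$. Let $T$ consist of these $2M$ traces.

The set $T$ satisfies GNI and NI, and each $T\setminus\{u_x\}$ violates both. For NI, take $\pi_1=u'_x$. For GNI, take $\pi_1=u_y$ with $y\ne x$, and $\pi_2=u'_x$.

There are at most $2\cdot2^M=2^L$ leaves $(Z,\sigma)$, so they fit into a binary tree of depth $L$. Below each leaf, attach a chain of $O(M)$ states. At the permitted positions, a path may leave the chain, emit $\mathit{obs}$, and enter a sink. At the last permitted position, it must do so. This gives a row presentation $\mathcal K$ of degree two with $2^{O(M)}$ states. Each $T\setminus\{u_x\}$ is likewise the trace set of a KS of degree two with $O(M)$ states.

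Suppose that all these structures have at most $N$ states. Since $\varphi'$ captures $\varphi$ on them, we have $T\setminus\{u_x\}\not\models\varphi'$ for all $x$, and also $\mathit{wins}(\mathcal K,\varphi')$. This contradicts Lemma 5. Hence
$$N\le2^{O(M)}\le\mathrm{tow}\big(m+\log^*|\varphi'|+O(1)\big),$$
which is the claimed inequality. Since $m\le|\varphi'|$, it implies $|\varphi'|=\Omega(\log^*N)$. Theorem 1 with $d=1$ gives the matching upper bound. ∎

**Proof of Remark 1.** Use the same traces with $L=1$, and let the initial state branch to all leaves. Every variable now has only one opening, so the proof of Lemma 5 works with $\tau_0=1$. Then $k=(16\Gamma)^{2m}=2^{O(|\varphi'|^2)}$ and $M=2^{O(k)}$. As above, $N\le2^{O(M)}$. ∎

## Appendix D. The Converse for $\exists^*\forall^*$

**Proof of Theorem 3.** If $\varphi$ is equivalent on $\mathcal F$ to an $\exists^*\forall^*$ HyperLTL formula, then this formula captures $\varphi$ on $\mathcal F$ by Proposition 1.

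Conversely, let $\varphi'$ capture $\varphi$ on $\mathcal F$, and take $M$ from Lemma 5. The trace sets of the KSs in $\mathcal F$ are exactly the nonempty finite sets of ultimately periodic traces with a common first letter. Let $T\models\varphi$ be such a set. Call $u\in T$ *critical* if $T\setminus\{u\}$ is nonempty and violates $\varphi$.

The set $T$ has fewer than $M$ critical traces. Otherwise, Lemma 5 with $L=1$ would give a KS with trace set $T$ on which the game for $\varphi'$ is lost.

Let $\eta$ be the LTL formula with respect to which $\varphi$ is polarized. Write $\varphi$ with relativized quantifiers. Replace each existential quantification "there is $\pi$ satisfying $\eta$ such that $\xi(\pi)$" by
$$\bigvee_{l=1}^M\big(\eta[y_l]\wedge\xi(y_l)\big),$$
and put $\exists y_1\dots\exists y_M$ in front. All other quantifiers are now universal and occur positively. So the result has a prenex form $\varphi''$ in $\exists^*\forall^*$. Clearly, $\varphi''$ implies $\varphi$.

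Now let $T\models\varphi$ be as above. Remove traces that satisfy $\eta$, one at a time, as long as the set remains nonempty and satisfies $\varphi$. Let $T'$ be the resulting set, and let $E$ be the set of its traces that satisfy $\eta$. Either $|T'|=1$, or every trace of $E$ is critical in $T'$. In both cases, $|E|\le M$.

Let $y_1,\dots,y_M$ enumerate $E$, with repetitions. If $E$ is empty, choose them arbitrarily in $T'$. The disjunctions above then range exactly over $E$. The universal quantifiers have the same range in $T$ as in $T'$, because only traces that satisfy $\eta$ were removed. Since $T'\models\varphi$, we obtain $T\models\varphi''$. Hence $\varphi$ and $\varphi''$ are equivalent on $\mathcal F$. ∎
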